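# THE POWER ENVELOPE OF SLICED INDEPENDENCE TESTS IN DIVERGING DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a multivariate covariate, the sliced independence test groups the observations by K-means and compares the response ranks within groups. We determine how much power any other grouping of the covariates can deliver. We consider single-index alternatives with a standard Gaussian covariate, a continuous response, and a nonzero first-order effect. The dimension $p$ and the number of slices $H$ diverge with the sample size $n$ at arbitrary rates. We give an explicit asymptotic bound on the power of every slicing rule, averaged over the index direction. When $H$ divides $n$, the bound is exact, and equal-size K-means attains it under local alternatives. It follows that enlarging the slices does not improve the order of the detection boundary until their size exceeds $p/\log H$. When $p$ is proportional to $n\log n$, no rule exceeds the noncentrality of optimal pairing by more than a factor $2^{1/2}$, and slices of size $n^b$, with $1/2<b<1$, do worse than pairs.

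*Key words and phrases:* High dimension, K-means, lower bound, measure of association, rank tests.

## 1. Introduction

Slicing gives a simple test of independence between a covariate and a response. Zhang, Chen and Zhu (2022) divided a sample of size $n$ into $H$ slices of $c$ observations with similar covariates, and compared the response ranks within each slice. For a scalar covariate, the signal-to-noise ratio of their test grows like $(c-1)^{1/2}$, which is its advantage over the rank test of Chatterjee (2021). For a covariate in $\mathbb R^p$, they formed the slices by K-means, and proved null normality and consistency against fixed smooth alternatives. This leaves three questions.

1. *The slice size:* Does the gain $(c-1)^{1/2}$ survive when $p$ is large?
2. *The slicing rule:* Can another clustering method improve on K-means?
3. *The dimension:* How weak a dependence can the best slicing detect for a given $p$?

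The power of related tests is well understood for scalar covariates. Shi, Drton and Han (2022) and Auddy, Deb and Nandy (2024) studied the local power of Chatterjee's test. Lin and Han (2023) and Azadkia and Dette (2026) improved it by comparing more neighbors, and Ngou et al. (2026) showed that growing slices give an efficient estimate. Azadkia and Chatterjee (2021) treated multivariate covariates of fixed dimension using nearest neighbors. In growing dimensions, Ramdas et al. (2015) documented the loss of power of kernel and distance tests.

The closest lower bound we know is that of Sahasranand and Tyagi (2021). If a Gaussian covariate and response are held by different parties, then about $p/\rho^2$ bits must be exchanged to detect a multiple correlation $\rho$. A partition carries at most $n\log_2H$ bits, so $\rho^2$ must be at least of order $p/(n\log H)$, whatever statistic is used. This already identifies $n\log n$ as the order of the largest feasible dimension. Our geometric arguments are related to work on Gaussian mixtures. Banks et al. (2018) located the detection threshold for many clusters within a factor $2^{1/2}$ when $n$ is proportional to $p$. Even, Giraud and Verzelen (2024) obtained the order of the clustering threshold in general dimensions.

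We answer the three questions for Gaussian single-index alternatives with a nonzero first-order effect, when $p$ and $H$ diverge. The effect of the dimension is summarized by the root $r\in(0,1)$ of
$$(1-r)^{c-1}\{1+(c-1)r\}=H^{-2(c-1)/p},\qquad c=n/H. \tag{1.1}$$
Averaged over the index direction, no slicing rule has a gain larger than $r(c-1)^{1/2}$. For integer $c$, equal-size K-means attains this gain under local alternatives. The resulting detection boundary comes with an exact power function, and it is of strictly larger order than the communication bound whenever $p=o(n\log H)$.

Section 2 describes the tests and the alternatives. Section 3 gives the power envelope, and Sections 4 and 5 examine its consequences. Section 6 concludes. All proofs are in the Supplementary Material that follows it.

## 2. Slicing in Diverging Dimensions

### 2.1. A brief review

Let $\{(\mathbf x_i,Y_i),\,i=1,\ldots,n\}$ be a random sample, where $Y$ has a continuous distribution function $F$. Let $\mathbf X$ be the $n\times p$ covariate matrix and $R_i$ the rank of $Y_i$.

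A *slicing* $\Pi$ is a partition of $\{1,\ldots,n\}$ into slices of sizes $n_1,\ldots,n_H\ge2$. Set $A_{ij}=1/(n_h-1)$ if $i\ne j$ both lie in the $h$th slice, and $A_{ij}=0$ otherwise. The matrix $A$ is symmetric and doubly stochastic, and
$$v=\operatorname{tr}(A^2)=\sum_{h=1}^H\frac{n_h}{n_h-1}\in[H,2H].$$
With the observed responses as thresholds, the estimate of Zhang, Chen and Zhu (2022, Sec. 4) and its standardized version are
$$\widehat{\mathcal S}=1-\frac{3}{n(n+1)}\sum_{i,j}A_{ij}|R_i-R_j|,\qquad Z=\frac{n\widehat{\mathcal S}}{(4v/5)^{1/2}}.$$
The target is $\mathcal S=6\int\operatorname{var}\{\operatorname{pr}(Y\ge t\mid\mathbf x)\}\,dF(t)$. The test rejects independence when $Z\ge z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

A *slicing rule* is any measurable, possibly randomized, way of choosing $\Pi$ from $\mathbf X$ alone. We place no limit on its computational cost. The rule is *rotation invariant* if the conditional law of $\Pi$ is unchanged when all $\mathbf x_i$ undergo the same orthogonal transformation. The K-means iteration with random initial centers, with all observations retained, is one example. We use two others, both for integer $c=n/H$.

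- *Equal-size K-means* minimizes the within-slice sum of squares over all slicings with $H$ slices of size $c$.
- The *random-center rule* draws $H$ independent $\mathcal N(0,I_p)$ centers and splits the sample into $c$ fixed batches of size $H$. It matches each batch one-to-one with the centers so as to maximize the sum of inner products. Observations that share a center form a slice.

### 2.2. The alternatives

For a unit vector $\theta$ and $\rho\in[0,1]$, consider
$$\mathbf x\sim\mathcal N(0,I_p),\qquad W=\rho\,\theta^{\mathrm T}\mathbf x+(1-\rho^2)^{1/2}\varepsilon,\qquad Y=f(W,\varepsilon'), \tag{2.1}$$
where $\mathbf x$, $\varepsilon\sim\mathcal N(0,1)$, and $\varepsilon'$ are independent. Taking $\rho=0$ gives independence, and $\rho=1$ gives the general single-index model. Define
$$U=F(Y),\qquad b(t)=E\{W1(U\le t)\},\qquad \kappa=6\int_0^1b(t)^2\,dt.$$
The constant $\kappa$ is the first-order effect: a Hermite expansion gives $\mathcal S=\kappa\rho^2+O(\rho^4)$. If $Y$ is a strictly increasing function of $W$, then $\kappa=3^{1/2}/\pi$.

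Let $\mathcal P(\theta)$ be the power of the test, and let $\overline{\mathcal P}$ be its average over a uniformly distributed $\theta$. A rule may depend on $n$, $p$, $\rho$, and $f$, but not on $\theta$. For a rotation invariant rule, $\mathcal P(\theta)=\overline{\mathcal P}$ for all $\theta$.

## 3. The Power Envelope

All limits are taken as $n\to\infty$, and $\rho$ may vary arbitrarily with $n$. We assume two conditions.

**(C1)** Model (2.1) holds, with $f$ and the law of $\varepsilon'$ fixed, $F$ continuous, and $\kappa>0$.

**(C2)** The dimension $p$ diverges. The number of slices belongs to a nonrandom set $\mathcal H$ of integers not exceeding $n/2$, and $H_0=\min\mathcal H\to\infty$.

Condition (C2) imposes no relation between $p$, $H$, and $n$. It allows unequal slices, and a number of slices chosen from the covariates. For $H\in\mathcal H$, let $r$ solve (1.1), and define
$$\Delta_H=\kappa\rho^2\,r\,\{5n(c-1)/4\}^{1/2}.$$

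**Theorem 1.** *Under (C1) and (C2), every sequence of slicing rules satisfies*
$$\inf_\theta\mathcal P(\theta)\le\overline{\mathcal P}\le\Phi\Big(\max_{H\in\mathcal H}\Delta_H-z_{1-\alpha}\Big)+o(1).$$

The next theorem shows that the bound is attained. Write $a^2=\min(1,p^{-1}\log H)$.

**Theorem 2.** *Assume (C1) and (C2), with $\mathcal H=\{H\}$ and $c=n/H$ an integer.*

*(i) If $\Delta_H=O(1)$, then equal-size K-means has power $\Phi(\Delta_H-z_{1-\alpha})+o(1)$ at every $\theta$.*

*(ii) If $\Delta_H=O(1)$ and $ca^2\to\infty$, then the random-center rule has the same asymptotic power.*

*(iii) With no restriction on $\Delta_H$, the supremum of $\inf_\theta\mathcal P(\theta)$ over all rules with $H$ slices equals $\Phi(\Delta_H-z_{1-\alpha})+o(1)$.*

The random-center rule solves $c$ assignment problems. For $c=2$, equal-size K-means is a minimum-weight matching. In these two cases the envelope is therefore attained in polynomial time.

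The root $r$ is, asymptotically, the largest average correlation between covariate vectors that can be arranged within slices of size $c$. We show in Section S.1 that $r\asymp a^2+ac^{-1/2}$, so that
$$\Delta_H\asymp\rho^2\big(an^{1/2}+a^2nH^{-1/2}\big). \tag{3.1}$$
If $p=o(\log H)$, then $r\to1$ and the full gain $(c-1)^{1/2}$ is retained. If $p\ge\log H$, then
$$\Delta_H\asymp\rho^2\Big(\frac{n\log H}{p}\Big)^{1/2}\Big\{1+\Big(\frac{c\log H}{p}\Big)^{1/2}\Big\}.$$
Thus enlarging the slices brings no gain in order until $c$ exceeds $p/\log H$. Below that size, the loss of similarity within slices cancels the reduction in variance. For $p\ge\log H$, the detection boundary is
$$\rho^2\asymp\min\Big\{\Big(\frac{p}{n\log H}\Big)^{1/2},\ \frac{pH^{1/2}}{n\log H}\Big\}.$$

## 4. Optimizing the Number of Slices

We now ask what can be gained by tuning $H$ as well as the rule.

**Theorem 3.** *Assume (C1) and (C2).*

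*(i) If $\rho^2=O(p/n)$ and $\rho^2=o[\{p/(n\log n)\}^{1/2}]$, then every sequence of slicing rules has $\overline{\mathcal P}\le\alpha+o(1)$. This includes $\rho=1$ when $p/(n\log n)\to\infty$.*

*(ii) If $p/(n\log n)\to\gamma\in(0,\infty)$, then, uniformly over $H\in\mathcal H$,*
$$\Delta_H=\kappa\rho^2\Big\{\frac5\gamma\Big(1-\frac1c\Big)\Big(1-\frac{\log c}{\log n}\Big)\Big\}^{1/2}+o(1).$$

In part (ii), the envelope is not monotone in $c$. It is largest when $c\to\infty$ and $\log c=o(\log n)$, where the noncentrality is $2^{1/2}$ times that of pairs.

The failure in part (i) is caused by slicing, because the alternatives can be easy to detect by other means. The rate $p^{1/2}/n$ below is familiar from dense linear regression (Ingster, Tsybakov and Verzelen (2010)). We include a rank version as a benchmark.

**Proposition 1.** *In (2.1), let $Y$ be a strictly increasing function of $W$. Put $s_i=1$ if $R_i>n/2$, and $s_i=-1$ otherwise. The test that refers $\|\sum_is_i\mathbf x_i\|^2/n$ to the $\chi^2_p$ distribution has exact level $\alpha$ at $\rho=0$. Its power tends to one if $n\rho^2/p^{1/2}\to\infty$.*

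Hence, for every $p\to\infty$ with $p=o(n^2)$, there are alternatives that this test detects with probability tending to one, while every slicing rule satisfying (C2) has trivial average power. For $n\log n\ll p\ll n^2$, the noiseless model $Y=\theta^{\mathrm T}\mathbf x$ is an example, although it has $\mathcal S=1$.

## 5. A Numerical Illustration

Table 1 evaluates the limits in Theorems 2 and 3 for the noiseless model. The entries are asymptotic values and are not simulation results.

**Table 1.** Limiting power of equal-size K-means for $Y=\theta^{\mathrm T}\mathbf x$, $p\sim(n\log n)/5$, and $\alpha=0.05$.

| $c$ | 2 | 4 | $\log n$ | $n^{1/4}$ | $n^{1/2}$ | $n^{3/4}$ | $n^{9/10}$ |
|---|---|---|---|---|---|---|---|
| $\Delta_H$ | 1.95 | 2.39 | 2.76 | 2.39 | 1.95 | 1.38 | 0.87 |
| Power | 0.62 | 0.77 | 0.87 | 0.77 | 0.62 | 0.39 | 0.22 |

No rule satisfying (C2) has a limiting average power above the entry for $c=\log n$. The test in Proposition 1 has limiting power one.

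## 6. Conclusion

Under (C1) and (C2), and for integer $c$, no clustering of the covariates improves on the local average power of equal-size K-means. The gain from large slices is $r(c-1)^{1/2}$, with $r$ given by (1.1). This does not conflict with the results of Zhang, Chen and Zhu (2022), who kept the alternative and the dimension fixed.

Our bounds concern the statistic $Z$. They do not cover rules that discard observations or use the responses to form the slices. We do not know whether the envelope can be attained in polynomial time when $c\ge3$ and $ca^2$ is bounded.

## Supplementary Material

### S.1. Preliminaries

Write $k=c-1$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ the operator norm, and $C$ a constant that may change between occurrences. We pass to subsequences when convenient. Besides Mehler's formula, we use the following standard facts.

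**(F1)** If $V$ is a $j\times p$ standard Gaussian matrix, then $\|VV^{\mathrm T}/p-I\|_{\rm op}\le C\{(j/p)^{1/2}+j/p\}$, both in expectation and with probability at least $1-2e^{-j}$ (Vershynin (2018, Thm. 4.6.1)).

**(F2)** For probability measures $Q$ and $P$, $E_Q\Psi\le\mathrm{KL}(Q\|P)+\log E_Pe^{\Psi}$ (Boucheron, Lugosi and Massart (2013, Chap. 4)).

**(F3)** If $\zeta\sim\mathcal N(0,\Gamma)$, then $\operatorname{var}\{\phi(\zeta)\}\le\|\Gamma\|_{\rm op}E\|\nabla\phi(\zeta)\|^2$ for smooth $\phi$ (Boucheron, Lugosi and Massart (2013, Chap. 3)).

**(F4)** A law $Q$ can be coupled with the standard Gaussian law $P$ so that the mean squared distance is at most $2\,\mathrm{KL}(Q\|P)$ (Talagrand (1996)).

**(F5)** For $n\le p-4$, the first $n$ coordinates of a uniform unit vector in $\mathbb R^p$ are within total variation distance $2(n+3)/(p-n-3)$ of $\mathcal N(0,I_n/p)$ (Diaconis and Freedman (1987)).

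On taking logarithms, (1.1) becomes
$$\int_0^r\frac{ct\,dt}{(1+kt)(1-t)}=\frac{2\log H}{p}, \tag{S.1}$$
so the root exists and is unique. For $r\le1/2$, the integral is of order $\min(r,cr^2)$. For $r>1/2$, both quantities are bounded away from zero. Hence $\min(r,cr^2)\asymp a^2$, that is, $r\asymp a^2+ac^{-1/2}$, with absolute constants. Moreover,
$$r^2\sim\frac{4\log H}{pc}\ \text{ if }ca^2\to0,\qquad r\sim1-H^{-2/p}\ \text{ if }ca^2\to\infty. \tag{S.2}$$
The first relation follows from (S.1), because $cr\to0$. For the second, $kr\to\infty$, and (1.1) gives $0\le r-(1-H^{-2/p})\le k^{-1}\log(1+kr)=o(r)$.

For a slicing with $H$ slices, define
$$\widehat r(\Pi)=\frac{\operatorname{tr}(\mathbf X^{\mathrm T}A\mathbf X)}{np},\qquad \Delta(\Pi)=\frac{\kappa\rho^2n\,\widehat r(\Pi)}{(4v/5)^{1/2}},\qquad M_H=\max_\Pi\Big(\frac{v_0}{v}\Big)^{1/2}\frac{\widehat r(\Pi)}r,$$
where $v_0=n/k$ and the maximum is over all slicings with $H$ slices. Then $\Delta(\Pi)\le\Delta_HM_H$. For equal slices, $v=v_0$ and $\Delta(\Pi)=\Delta_H\widehat r/r$.

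### S.2. A bound for all slicings

The next lemma uses a first-moment argument, as in Banks et al. (2018). The additional step is a determinant inequality that handles unequal slices.

**Lemma 1.** *Under (C1) and (C2), $E\max_{H\in\mathcal H}(M_H-1)_+\to0$.*

*Proof.* Fix $H$, and put $\beta=kr/\{(1-r)(1+kr)\}$ and $\lambda=\beta/(1+\beta r)$. Direct calculation gives $0<\lambda<1$ and
$$(1+\beta r)(1-\lambda)=\frac1{1+kr},\qquad(1+\beta r)\Big(1+\frac\lambda k\Big)=\frac1{1-r}. \tag{S.3}$$
Fix a slicing. Let $u_h=1/(n_h-1)$, with average $\bar u$. Then $v=H(1+\bar u)$, and $\bar u\ge1/k$ by Jensen's inequality. Thus $w=(v_0/v)^{1/2}\le1$.

The $h$th block of $A$ has the eigenvalue $1$ once and the eigenvalue $-u_h$ with multiplicity $1/u_h$. Therefore, for $0\le y<1$, we have $-\log\det(I-yA)=\sum_h\Lambda(y,u_h)$, where
$$\Lambda(y,u)=-\log(1-y)-\frac{\log(1+yu)}{u}=y^2\int_0^1\frac{(1+u)\,t\,dt}{(1-yt)(1+uyt)}.$$
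The integrand is concave in $u$. Also, $(1-y)(1+uy)$ increases in $u$, and decreases in $y$ when $u\le1$. It follows that
$$\sum_h\Lambda(w\lambda,u_h)\le H\Lambda(w\lambda,\bar u)=\lambda^2v_0\int_0^1\frac{t\,dt}{(1-w\lambda t)(1+\bar uw\lambda t)}\le H\Lambda(\lambda,1/k).$$
By Gaussian integration, (S.3), and (1.1),
$$\begin{aligned}E\exp\Big[\frac\beta2\big\{wnp\,\widehat r-r\|\mathbf X\|^2\big\}\Big]&=(1+\beta r)^{-np/2}\det(I-w\lambda A)^{-p/2}\\&\le\{(1+kr)(1-r)^k\}^{pH/2}=H^{-(n-H)}.\end{aligned}$$

There are at most $H^n/H!\le e^HH^{n-H}$ slicings. The integrand in (S.1) is increasing, so $2\log H/p\le c\beta r/k$, and hence $\beta npr/2\ge H\log H$. A union bound now gives, for $t>0$,
$$\operatorname{pr}\{M_H>\|\mathbf X\|^2/(np)+t\}\le\exp(H-tH\log H).$$
Sum over $H\ge H_0$ and integrate over $t\ge2/\log H_0$. The expectation in the lemma is then at most $E\big|\|\mathbf X\|^2/(np)-1\big|+C/\log H_0\to0$. ∎

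### S.3. Attaining the bound

We plant a good slicing, show that the planted sample is close to a Gaussian sample in relative entropy, and transfer the slicing by (F4). Transfers of this kind through concentration go back to Frieze (1990) and Achlioptas and Coja-Oghlan (2008). Controlling all sub-blocks through one operator norm is an idea in Banks et al. (2018). Case 2 is a balanced form of the random coding of Shannon (1959).

**Lemma 2.** *Under the assumptions of Theorem 2, equal-size K-means satisfies $\widehat r/r\to1$ in probability. So does the random-center rule if $ca^2\to\infty$.*

*Proof.* For equal slices, $\widehat r/r\le M_H$. By Lemma 1, it suffices to prove $E\widehat r\ge\{1-o(1)\}r$. The within-slice sum of squares equals $(k/c)(\|\mathbf X\|^2-np\,\widehat r)$, so equal-size K-means maximizes $\widehat r$ over equal slicings. Split the rows into $c$ batches of equal size. Call a slicing *transversal* if every slice has one row from each batch.

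**Case 1: $ca^2=O(1)$.** We show that the best transversal slicing has $E\widehat r\ge\{1-o(1)\}r$. Here $cr=O(1)$. Fix $r_0\in(0,1)$ and put $s=\min(r,r_0)\ge r_0r$. Constants may depend on $r_0$ and on the bound for $cr$.

*Step 1: One slice.* Let $\Sigma_j=(1-s)I_j+s\mathbf 1\mathbf 1^{\mathrm T}$, and let $Q_j$ be the law of a $j\times p$ matrix with independent $\mathcal N(0,\Sigma_j)$ columns. Its log density with respect to the standard Gaussian law is
$$\ell(V)=D_j+\frac p2\operatorname{tr}\{(I-\Sigma_j^{-1})(VV^{\mathrm T}/p-\Sigma_j)\},$$
where
$$D_j=-\frac p2\log\det\Sigma_j=\frac{p(j-1)}2\int_0^s\frac{jt\,dt}{\{1+(j-1)t\}(1-t)}.$$
The integrand increases in $j$. By (S.1), for $j\le c$,
$$D_j\le(j-1)\log H,\qquad D_j\le Cpj^2s^2,\qquad D:=D_c\asymp pc^2s^2. \tag{S.4}$$
Since $cs^2\ge a^2/C$ and $pa^2\to\infty$, we have $D/c\to\infty$ and $c/p=(cs)^2/(pcs^2)\to0$.

The absolute eigenvalues of $I-\Sigma_j^{-1}$ sum to at most $Cjs$, and $\|\Sigma_c\|_{\rm op}\le C$. Let $V\sim Q_c$, and write $V_S$ for the rows in a set $S$. By (F1),
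$$E\max_{\mathcal R}\sum_{S\in\mathcal R}\{\ell(V_S)-D_{|S|}\}\le Cpcs\,E\|VV^{\mathrm T}/p-\Sigma_c\|_{\rm op}\le C(cD)^{1/2}, \tag{S.5}$$
where the maximum is over all partitions $\mathcal R$ of the rows.

*Step 2: The planted model.* For $m\le H$, take $c$ batches of $m$ rows and a uniform transversal slicing $\Pi$. Given $\Pi$, generate a matrix $\widetilde{\mathbf X}$ whose slices are independent with law $Q_c$. Let $B_h$ be the slice containing row $h$ of the first batch, and let $J_m$ be the mutual information between $B_1$ and $\widetilde{\mathbf X}$.

Given $B_1,\ldots,B_{h-1}$, the remaining rows and slices follow the same model with $h-1$ fewer slices, independently of the removed rows. Now take $m=H$, and let $\mathcal K$ be the relative entropy of the law of $\widetilde{\mathbf X}$ with respect to the standard Gaussian law. It equals $HD$ minus the mutual information between $\Pi$ and $\widetilde{\mathbf X}$. The chain rule therefore gives
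$$\mathcal K=\sum_{m=1}^H(D-J_m). \tag{S.6}$$

*Step 3: A lower bound on $J_m$.* Draw $B'$ from the conditional law of $B_1$ given $\widetilde{\mathbf X}$, conditionally independently of $\Pi$. Then $\widetilde{\mathbf X}_{B'}\sim Q_c$, and $J_m$ is the mutual information between $B'$ and $(\widetilde{\mathbf X},\Pi)$.

Let $\mathcal R$ be the partition of $B'$ into its nonempty intersections with the slices of $\Pi$. Fix $\tau\in(0,1)$, call $S\in\mathcal R$ *large* if $|S|>\tau c$, and put
$$\Psi=\ell(\widetilde{\mathbf X}_{B'})-\sum_{S\in\mathcal R}\ell(\widetilde{\mathbf X}_S)+\sum_{S\text{ large}}(|S|-1)\log m.$$

First consider the product of the marginal laws of $B'$ and $(\widetilde{\mathbf X},\Pi)$. Given $(B',\Pi)$, the matrix $\widetilde{\mathbf X}_{B'}$ has log density $\sum_S\ell(\widetilde{\mathbf X}_S)$. The exponential of the first two terms of $\Psi$ therefore has conditional mean one.

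Identify the members of $B'$ with their batch numbers. The first lies in $B_1$, and the others lie in independent, uniformly chosen slices. A prescribed family of disjoint sets is thus the family of large sets with probability at most $\prod_Sm^{-(|S|-1)}$. There are at most $(1+1/\tau)^c$ possible families. Hence $Ee^\Psi\le(1+1/\tau)^c$ under the product law.

Next consider the joint law. By (S.4), the sets that are not large contribute at most $Cps^2\tau c^2\le C\tau D$ to $\sum_SD_{|S|}$. Each large set satisfies $D_{|S|}-(|S|-1)\log m\le|S|\log(H/m)$. Together with (S.5), this gives
$$E\Psi\ge D-C(cD)^{1/2}-C\tau D-c\log(H/m).$$
By (F2), $J_m\ge E\Psi-c\log(1+1/\tau)$. Since $\sum_{m\le H}\log(H/m)\le H$, (S.6) yields
$$\mathcal K\le H\{C\tau D+C(cD)^{1/2}+c+c\log(1+1/\tau)\}.$$
Because $D/c\to\infty$ and $\tau$ is arbitrary, $\mathcal K=o(HD)=o(Hpc^2s^2)$.

*Step 4: Transfer.* By (F4), couple $(\widetilde{\mathbf X},\Pi)$ with $\mathbf X$ so that $E\|\mathbf X-\widetilde{\mathbf X}\|^2\le2\mathcal K$. For the planted slicing, $E\operatorname{tr}(\widetilde{\mathbf X}^{\mathrm T}A\widetilde{\mathbf X})=nps$ and $E\|A\widetilde{\mathbf X}\|^2\le pv\|\Sigma_c\|_{\rm op}\le CpH$. As $\|A\|_{\rm op}\le1$,
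$$E\operatorname{tr}(\mathbf X^{\mathrm T}A\mathbf X)\ge nps-C(pH\mathcal K)^{1/2}-2\mathcal K=\{1-o(1)\}nps.$$
The best transversal slicing of $\mathbf X$ does at least as well. Letting $r_0\uparrow1$ completes Case 1.

**Case 2: $ca^2\to\infty$.** It suffices to treat the random-center rule. Case 1 always applies to slices of size two, for which the root of (1.1) is $r_2=(1-H^{-2/p})^{1/2}$. Matching one batch with the centers $\mu_1,\ldots,\mu_H$ therefore gives an expected sum of inner products of at least $\{1-o(1)\}Hpr_2$.

Let $\mathbf s_h$ be the sum of the covariates in slice $h$. Then $E\sum_h\mu_h^{\mathrm T}\mathbf s_h\ge\{1-o(1)\}npr_2$. Since $E\sum_h\|\mu_h\|^2=Hp$, the Cauchy–Schwarz inequality gives $E\sum_h\|\mathbf s_h\|^2\ge\{1-o(1)\}ncpr_2^2$. Hence
$$E\widehat r=\frac{E\sum_h\|\mathbf s_h\|^2-np}{knp}\ge\{1-o(1)\}r_2^2-\frac1k=\{1-o(1)\}r,$$
by (S.2) and $kr\to\infty$. ∎

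### S.4. The power of an arbitrary rule

**Lemma 3.** *Assume (C1), (C2), and $\max_{H\in\mathcal H}\Delta_H=O(1)$. Every sequence of slicing rules satisfies $\overline{\mathcal P}=E\,\Phi\{\Delta(\Pi)-z_{1-\alpha}\}+o(1)$.*

*Proof.* By (3.1), $\rho^4na^2\le C$ and $\rho^2na^2\le CH^{1/2}$ for all $H\in\mathcal H$. Taking $H=H_0$ and using $pa^2\to\infty$, we obtain
$$\rho^4n/p\to0,\qquad\rho^2n/p=o(H_0^{1/2}). \tag{S.7}$$

*Step 1: Separating an independent noise.* Let $\mathbf W=(W_1,\ldots,W_n)^{\mathrm T}$, with $\theta$ uniform. We construct nonrandom $\delta\to0$ and $L=o(H_0^{1/2})$, with $L\delta\to0$, such that, with probability tending to one,
$$\mathbf W=(1-\delta)^{1/2}\mathbf g+\zeta',\qquad\|\zeta'-\zeta\|^2\le L,\qquad0\preceq\Gamma\preceq LI. \tag{S.8}$$
Here $\Gamma=\delta I+\rho^2(\mathbf X\mathbf X^{\mathrm T}/p-I)$, the vector $\zeta$ is $\mathcal N(0,\Gamma)$ given $(\mathbf X,\Pi)$, and $\mathbf g\sim\mathcal N(0,I_n)$ is independent of $(\mathbf X,\Pi,\zeta,\zeta')$.

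Write $\theta=\eta/\|\eta\|$ with $\eta\sim\mathcal N(0,I_p/p)$, and put $L_0=\rho^2\{(n/p)^{1/2}+n/p\}$.

If $p=O(n)$, take $\delta=\rho^2$, $\mathbf g=(\varepsilon_i)$, $\zeta=\rho\mathbf X\eta$, and $\zeta'=\rho\mathbf X\theta$. By (F1), both $\|\Gamma\|_{\rm op}$ and $\|\zeta'-\zeta\|^2\le p\|\Gamma\|_{\rm op}(\|\eta\|-1)^2$ are $O_p(L_0)$.

If $p/n\to\infty$, note that $\mathbf W$ involves only the projection of $\theta$ on the row space of $\mathbf X$. By (F5), we may replace $\theta$ with $\eta$ at a vanishing cost in total variation. Then $\mathbf W$ is conditionally $\mathcal N\{0,(1-\delta)I+\Gamma\}$. Take $\delta=CL_0$, with $C$ from (F1), so that $0\preceq\Gamma\preceq2\delta I$ with probability tending to one. Set $\zeta'=\zeta$.

In both cases, (S.7) gives $\delta\to0$, $L_0=o(H_0^{1/2})$, and $L_0\delta\le C\rho^4n/p\to0$. Take $L$ to be $L_0$ times a sequence that diverges slowly enough.

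*Step 2: Three bounds on the design.* Put $d_i=\rho^2(\|\mathbf x_i\|^2/p-1)$, so that $\Gamma_{ii}=\delta+d_i$. We claim that, with probability tending to one,
$$\sum_id_i^2=o(1),\qquad\rho^2n\,\widehat r\le CH^{1/2},\qquad\sum_{i,j}A_{ij}\Gamma_{ij}^2\le C. \tag{S.9}$$
The first bound holds because $E\sum_id_i^2=2\rho^4n/p$. The second follows from Lemma 1.

For the third, let $\omega_{ij}$ be the cosine of the angle between $\mathbf x_i$ and $\mathbf x_j$, with $\omega_{ii}=0$. The even moments of $p^{1/2}\omega_{12}$ are at most those of a standard normal variable, so $E\exp(p\omega_{12}^2/4)\le2^{1/2}$. The weights $A_{ij}/n$ form a distribution on pairs. By Jensen's inequality, its relative entropy with respect to the uniform distribution is at most $\log v$. By (F2) and Markov's inequality, with probability tending to one,
$$\frac p{4n}\sum_{i,j}A_{ij}\omega_{ij}^2\le\log v+\log\Big\{n^{-2}\sum_{i,j}e^{p\omega_{ij}^2/4}\Big\}\le\log(2H)+\log H_0.$$
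As $|\omega_{ij}|\le1$, we get $\sum A_{ij}\omega_{ij}^2\le Cna^2$. For $i\ne j$,
$$\Gamma_{ij}^2=(\rho^2+d_i)(\rho^2+d_j)\omega_{ij}^2\le2\rho^4\omega_{ij}^2+d_i^2+d_j^2.$$
The claim follows from $\rho^4na^2\le C$.

In Steps 3 and 4, $E_*$ denotes expectation given a pair $(\mathbf X,\Pi)$ that satisfies (S.9) and the bounds on $\Gamma$. We reset $\zeta'=\zeta$ when $\|\zeta'-\zeta\|^2>L$, and define $\mathbf W$ by (S.8). This changes the sample with vanishing probability. All bounds are uniform in $(\mathbf X,\Pi)$ and in $t\in[0,1]$.

*Step 3: The conditional means.* Define
$$\psi_t(w)=\operatorname{pr}[F\{f(w,\varepsilon')\}\le t]-t,\qquad m_t(y)=E\psi_t\{y+(1-\delta)^{1/2}g_1\}.$$
Since $|\psi_t|\le1$, we have $|m_t'|\le1$ for small $\delta$. The laws $\mathcal N(y,1-\delta)$ and $\mathcal N(0,1)$ are within $C(|y|+\delta)$ in total variation, so $|m_t(y)|\le C(|y|+\delta)$. Let $\mathbf m$ and $\mathbf m'$ have entries $m_t(\zeta_i)$ and $m_t(\zeta_i')$.

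For $i\ne j$, $E_*(m_im_j)$ is the mean of a product of two values of $\psi_t$ at a Gaussian pair with variances $\sigma_i^2=1+d_i$ and $\sigma_j^2=1+d_j$, and covariance $\Gamma_{ij}$. Differentiating the normal density in its variance gives
$$E\psi_t(\sigma_ig_1)=O(|d_i|),\qquad\sigma_i^{-1}E\{g_1\psi_t(\sigma_ig_1)\}=b(t)+O(|d_i|).$$
In Mehler's formula, the terms of degree two and higher total at most $\Gamma_{ij}^2/(\sigma_i\sigma_j)^2$ in absolute value. Thus $E_*(m_im_j)=b(t)^2\Gamma_{ij}+O(d_i^2+d_j^2+\Gamma_{ij}^2)$, and (S.9) gives
$$E_*(\mathbf m^{\mathrm T}A\mathbf m)=b(t)^2\rho^2n\,\widehat r+O(1)\le CH^{1/2}.$$

Let $k_i+1$ be the size of the slice containing $i$, so that $\sum_ik_i^{-2}\le\sum_ik_i^{-1}\le2H$. Comparing eigenvalues within each block shows that $A^2\preceq A+2\operatorname{diag}(k_i^{-1})$. Since $E_*m_i^2\le C(\delta+|d_i|)$,
$$E_*\|A\mathbf m\|^2\le C(H^{1/2}+\delta H).$$
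By (F3), the conditional variance of $\mathbf m^{\mathrm T}A\mathbf m$ is at most $4LE_*\|A\mathbf m\|^2=o(H)$.

Finally, $\|\mathbf m'-\mathbf m\|^2\le L$, so replacing $\mathbf m$ with $\mathbf m'$ changes the quadratic form by at most $2L^{1/2}\|A\mathbf m\|+L$. Therefore
$$E_*\{\mathbf m'^{\mathrm T}A\mathbf m'-b(t)^2\rho^2n\,\widehat r\}^2=o(H),\qquad E_*\|A\mathbf m'\|^2=o(H). \tag{S.10}$$

*Step 4: The noise.* Given $(\mathbf X,\Pi,\zeta,\zeta')$, the $U_i$ are independent. Couple them, independently across $i$, with uniform variables $U_i^0$ so that $U_i\ne U_i^0$ has conditional probability at most $C(|\zeta_i'|+\delta)$. The $U_i^0$ are then independent uniform variables, independent of $(\mathbf X,\Pi)$.

Let $\mathbf e_t$ have entries $1(U_i\le t)-t$, and put $q(t)=\mathbf e_t^{\mathrm T}A\mathbf e_t$. Define $\mathbf e_t^0$ and $q^0(t)$ in the same way from the $U_i^0$. The vector $\xi=\mathbf e_t-\mathbf m'$ has conditionally independent, centered entries, and
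$$q(t)=\xi^{\mathrm T}A\xi+2\xi^{\mathrm T}A\mathbf m'+\mathbf m'^{\mathrm T}A\mathbf m'.$$
The middle term has second moment $o(H)$ by (S.10). The variables $\xi_i\xi_j-e^0_{ti}e^0_{tj}$ are centered and uncorrelated over unordered pairs, and $\sum_jA_{ij}^2=k_i^{-1}$. Hence
$$E_*\{\xi^{\mathrm T}A\xi-q^0(t)\}^2\le C\sum_i\frac{E_*|\zeta_i'|+\delta}{k_i}\le CH\big(\max_i\Gamma_{ii}^{1/2}+\delta\big)+C(HL)^{1/2}=o(H).$$
We conclude that
$$E_*\{q(t)-q^0(t)-b(t)^2\rho^2n\,\widehat r\}^2=o(H),\qquad E_*q^0(t)^2\le CH. \tag{S.11}$$

*Step 5: The ranks.* Let $F_n$ be the empirical distribution function of the $U_i$. We use
$$|R_i-R_j|=\sum_l\{1(U_i\le U_l)-1(U_j\le U_l)\}^2,\qquad\sum_{i,j}A_{ij}(e_{ti}-e_{tj})^2=2\|\mathbf e_t\|^2-2q(t),$$
together with $\|\mathbf e_t\|^2=nF_n(t)\{1-F_n(t)\}+n\{F_n(t)-t\}^2$. These give the identity
$$n\widehat{\mathcal S}=1+\frac6{n+1}\sum_{l=1}^n\big[q(U_l)-n\{F_n(U_l)-U_l\}^2\big].$$
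In the original sample, the $U_i$ are unconditionally independent and uniform, so the terms involving $F_n$ contribute $O_p(1)$.

Divide $[0,1]$ into $N=\lceil nH_0^{-1/3}\rceil$ equal intervals, with right endpoints $t_j$ and counts $N_j$. Since $\|A\mathbf e_t\|_\infty\le1$, we have $|q(t)-q(t_j)|\le2(N_j+n/N)$ on the $j$th interval. As $E\sum_jN_j^2/n\le1+n/N$, the Cauchy–Schwarz inequality gives
$$\Big|\frac1n\sum_lq(U_l)-\int_0^1q\Big|\le O_p\Big(\frac nN\Big)+\Big\{N\sum_j\Big(\frac{N_j}n-\frac1N\Big)^2\Big\}^{1/2}\Big\{\frac1N\sum_jq(t_j)^2\Big\}^{1/2}.$$
The first term is $O_p(H_0^{1/3})$. The first expression in braces has mean at most $N/n\to0$. The last factor is $O_p(H^{1/2}+\rho^2n|\widehat r|)$ by (S.11). Integrating (S.11) over $t$, we obtain
$$Z=Z_0+\Delta(\Pi)+o_p\{1+|\Delta(\Pi)|\},\qquad Z_0=\frac{6\int_0^1q^0(t)\,dt}{(4v/5)^{1/2}}. \tag{S.12}$$

*Step 6: Normality.* Given $(\mathbf X,\Pi)$, the numerator of $Z_0$ is a sum of $H$ independent variables
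$$T_h=\frac1{n_h-1}\sum_{i\ne j\text{ in slice }h}\phi(U_i^0,U_j^0),\qquad\phi(u,u')=6\int_0^1\{1(u\le t)-t\}\{1(u'\le t)-t\}\,dt.$$
The kernel is bounded and degenerate, with $E\phi^2=36\iint\{\min(s,t)-st\}^2\,ds\,dt=2/5$. The variances of the $T_h$ therefore sum to $4v/5$.

In $ET_h^4$, a term vanishes unless each index occurs at least twice. This leaves $O(n_h^4)$ terms, so $ET_h^4\le C$. By the Berry–Esseen theorem, the conditional distribution function of $Z_0$ is within $CH_0^{-1/2}$ of $\Phi$.

For fixed $\tau\le1/2$, the event $|Z_0+\Delta(\Pi)-z_{1-\alpha}|\le\tau\{1+|\Delta(\Pi)|\}$ thus has probability at most $C\tau+o(1)$. The remainder in (S.12) therefore changes the rejection probability by $o(1)$, which proves the lemma. ∎

### S.5. Proofs of the main results

*Proof of Theorem 1.* Along subsequences on which $\max_{\mathcal H}\Delta_H\to\infty$, there is nothing to prove. Along subsequences on which it is bounded, Lemma 1 gives $\Delta(\Pi)\le\max_{\mathcal H}\Delta_H+o_p(1)$, and Lemma 3 applies. ∎

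*Proof of Theorem 2.* Both rules are rotation invariant. By Lemma 2, they satisfy $\Delta(\Pi)=\Delta_H+o_p(1)$ under the stated conditions. Lemma 3 then gives (i) and (ii).

In view of (i) and Theorem 1, it remains to prove (iii) when $\Delta_H\to\infty$. Fix $B>0$ and put $\tau^2=B/\Delta_H$. Apply equal-size K-means to $\tau\mathbf x_i+(1-\tau^2)^{1/2}\mathbf x_i'$, where the $\mathbf x_i'$ are auxiliary standard Gaussian vectors. This is a slicing rule. The perturbed covariates and the responses follow (2.1) with $\tau\rho$ in place of $\rho$. By (i), the power tends to $\Phi(B-z_{1-\alpha})$. Now let $B\to\infty$. ∎

*Proof of Theorem 3.* By (3.1),
$$\Delta_H\le C\rho^2\Big\{\Big(\frac{n\log n}p\Big)^{1/2}+\frac np\cdot\frac{\log H}{H^{1/2}}\Big\}.$$
Under the conditions of (i), this tends to zero uniformly over $\mathcal H$, and Theorem 1 applies. In (ii), $ca^2\le(n/p)H^{-1}\log H\to0$ uniformly. By (S.2), $r^2n(c-1)\sim4(n-H)p^{-1}\log H$, which gives the formula. ∎

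*Proof of Proposition 1.* At $\rho=0$, the signs are independent of $\mathbf X$, so the statistic is $\chi^2_p$. In general, it is the sum of a $\chi^2_{p-1}$ variable and $(\sum_is_i\theta^{\mathrm T}\mathbf x_i)^2/n$.

Write $\theta^{\mathrm T}\mathbf x_i=\rho W_i+(1-\rho^2)^{1/2}W_i'$, where the $W_i'$ are standard normal and independent of the $W_i$. Since $n^{-1}\sum_is_iW_i\to(2/\pi)^{1/2}$ in probability, the second term equals $[\rho(2n/\pi)^{1/2}\{1+o_p(1)\}+O_p(1)]^2$. This is of larger order than $p^{1/2}$, whereas the first term and the critical value are both $p+O_p(p^{1/2})$. ∎
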